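# On the Exceptional Run Lengths of Regenerative Simulation under a Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a geometrically ergodic Markov chain with a one-step minorization, regenerative confidence intervals are valid under a moment of order $2+\varepsilon$. They can fail when $\varepsilon=0$, and we determine how often. Under a second moment, and apart from a degenerate case, the distance $\Delta_R$ from normality of the studentized estimator after $R$ tours satisfies $\sum_{R\le n}\Delta_R/R=O(\log\log n)$. The usual interval is therefore valid along a set of run lengths of logarithmic density one. An analogous central limit theorem holds without minorization. If the interval is widened by the factor $(\log R)^c$, $0<c<1/2$, its coverage tends to one outside a set of logarithmic size at most $(1-2c+o(1))\log\log n$. No procedure based on simulation output, with intervals of this order of length on finite chains, has a smaller worst-case constant.

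## 1 Introduction

Let $\Phi=\{X_0,X_1,\dots\}$ be an aperiodic, irreducible, positive Harris recurrent Markov chain with invariant distribution $\pi$. Consider estimating $\theta=E_\pi g$ by $\bar g_n=n^{-1}\sum_{i<n}g(X_i)$. When $\Phi$ is geometrically ergodic and $E_\pi|g|^{2+\varepsilon}<\infty$, this average obeys a central limit theorem (CLT) [Chan and Geyer, 1994]. Hobert, Jones, Presnell and Rosenthal [2002] proved that the same conditions, together with a minorization, justify the standard error produced by regenerative simulation.

One cannot simply put $\varepsilon=0$, as Bradley [1983] and Häggström [2005] showed. See also Herrndorf [1983] for strongly mixing sequences. The condition $E_\pi[g^2\log(e+|g|)]<\infty$ suffices and is essentially optimal [Doukhan, Massart and Rio, 1994], although a different normalization permits a slight weakening [Merlevède and Peligrad, 2000]. Exact criteria are available in terms of the centered sum over one tour. A $\sqrt n$-CLT holds if and only if this sum has finite variance [Chen, 1999; Bednorz, Łatuszyński and Latała, 2008]. The self-normalized CLT holds if and only if it is in the domain of attraction of the normal law [Giné, Götze and Mason, 1997].

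These results concern convergence along *all* run lengths, so a very sparse sequence of failures is enough for a counterexample. We ask how many run lengths can fail, and whether another method of output analysis could fail less often. For $B\subset\mathbb N$, put

$$|B|_n=\sum_{k\in B,\ k\le n}\frac1k,\qquad \operatorname{ind}(B)=\limsup_{n\to\infty}\frac{|B|_n}{\log\log n}.$$

Thus $|B|_n$ measures how many orders of magnitude $B$ occupies. Since $|\mathbb N|_n\sim\log n$, a set of finite index has logarithmic density zero.

Our first result removes the $\varepsilon$ from the CLT at nearly all run lengths. Write $\mathcal N$ for a standard normal variable and $d_W$ for the $L^1$ Wasserstein distance. Throughout, $C$ denotes an absolute constant that may change from line to line, and $0/0=0$.

**Theorem 1.** *Let $(Y_i)$ be strictly stationary with mean zero, finite variance and exponentially decaying strong mixing coefficients. Put $H_n=\sum_{i=0}^{n-1}Y_i$ and $b_n=E|H_n|/E|\mathcal N|$. Then either $(b_n)$ is bounded, or*

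$$\limsup_{M\to\infty}\frac1{\log\log M}\sum_{n\le M}\frac{d_W(H_n/b_n,\mathcal N)}{n}\le C. \tag{1}$$

**Remark 1.** The theorem applies to $Y_i=g(X_i)-\theta$ for every stationary geometrically ergodic chain and every $g\in L^2(\pi)$, since such a chain mixes exponentially fast [see Jones, 2004]. By (1), the set where the distance exceeds $(\log n)^{-1/2}$ has logarithmic density zero. The normalization by $E|H_n|$ is that of Dehling, Denker and Philipp [1986].

**Remark 2.** There are two precedents for independent and identically distributed (iid) sums. Logarithmically weighted sums of CLT errors were studied under finite variance by Friedman, Katz and Koopmans [1966]. Work on the almost sure CLT shows that normality along a set of logarithmic density one can occur outside the normal domain of attraction [Berkes and Dehling, 1994; Berkes, 1995]. We know of no earlier bound on the exceptional run lengths of a geometrically ergodic chain.

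Section 2 states our main results, which are matching upper and lower bounds for confidence intervals. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Regeneration, Coverage, and Exceptional Run Lengths

Assume that the transition kernel satisfies

$$P(x,\cdot)\ge s(x)Q(\cdot), \tag{2}$$

where $Q$ is a probability measure, $s\ge0$ and $E_\pi s>0$. Started from $Q$, the split chain consists of iid tours [Mykland, Tierney and Yu, 1995]. Let $N_t$ be the length of tour $t$, let $S_t$ be the sum of $g$ over it, and put $Z_t=S_t-\theta N_t$.

We use two facts from Hobert et al. [2002]. First, the sum of a $\pi$-integrable function $h$ over a tour has mean $EN_1\,E_\pi h$, so that $EZ_1=0$. Second, geometric ergodicity implies $E\beta^{N_1}<\infty$ for some $\beta>1$.

After $R$ tours, set

$$\tau_R=\sum_{t\le R}N_t,\qquad \hat\theta_R=\frac1{\tau_R}\sum_{t\le R}S_t,\qquad \hat D_R^2=\sum_{t\le R}(S_t-\hat\theta_RN_t)^2 .$$

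The regenerative standard error is $\hat D_R/\tau_R$. The corresponding interval and studentized estimator are

$$I_R(z)=\big[\hat\theta_R-z\hat D_R/\tau_R,\ \hat\theta_R+z\hat D_R/\tau_R\big],\qquad T_R=\frac{\tau_R(\hat\theta_R-\theta)}{\hat D_R}.$$

Let $F$ be the standard normal distribution function, and put $\Delta_R=\sup_y|\Pr(T_R\le y)-F(y)|$. We consider the moment conditions

$$E_\pi\big[g^2\log^a(e+|g|)\big]<\infty,\qquad 0\le a<1. \tag{3}$$

The case $a=0$ is a plain second moment, and $a=1$ would be the sufficient condition of Doukhan et al. [1994].

**Theorem 2.** *Let $\Phi$ be geometrically ergodic, assume (2) and (3), and suppose $\Pr(Z_1\ne0)>0$.*

*(i) We have*
$$\limsup_{n\to\infty}\frac1{\log\log n}\sum_{R\le n}\frac{\Delta_R}{R}\le C(1-a).$$

*(ii) If $z>1$ and $\Pr(\theta\in I_R(z))\to0$ along a set $B$, then $\operatorname{ind}(B)\le1-a$.*

*(iii) Let $z_R=(\log R)^c$. If $0<c<(1-a)/2$, then*
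$$\operatorname{ind}\big\{R\ge2:\ \Pr(\theta\notin I_R(z_R))>(\log R)^{-2}\big\}\le1-a-2c .$$
*If $c\ge(1-a)/2$, then $\Pr(\theta\in I_R(z_R))\to1$ along all $R$.*

In the excluded case $Z_1=0$, the estimator $\hat\theta_R$ equals $\theta$ exactly.

**Remark 3.** By (i), the usual interval has its nominal limiting coverage along a set of logarithmic density one. This set depends on the chain, but randomization avoids the need to know it. Draw $R$ independently of the chain from $[n/K_n,n]$, with probabilities proportional to $1/R$. If $K_n\le n$ and $\log K_n/\log\log n\to\infty$, then (i) gives $T_R\to\mathcal N$ in distribution.

For the lower bound we allow any method of output analysis. A *procedure* is a sequence of intervals $J_R$, each a measurable function of the first $R$ tours and of independent randomness. It may use the states visited, their $g$-values and the regeneration times. This includes every method based on the first $R$ steps, such as batch means and spectral methods.

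A procedure has *order $c$* if

$$\Pr\big(\operatorname{length}(J_R)>R^{-1/2}(\log R)^{c'}\big)\to0$$

for every $c'>c$, every finite irreducible aperiodic chain with a minorization, and every $g$. The intervals $I_R(z)$ have order $0$, and the intervals $I_R((\log R)^c)$ have order $c$.

**Theorem 3.** *Fix $0\le a<1$.*

*(i) There are a countable chain and a function $g$ satisfying the assumptions of Theorem 2, and a set $B$ with $|B|_n\sim(1-a)\log\log n$, such that $T_R\to-\infty$ in probability along $B$. For the stationary version, $\sqrt n(\bar g_n-\theta)\to-\infty$ in probability along $B$.*

*(ii) Let $0\le c<(1-a)/2$. For every procedure of order $c$, there are a countable chain and a function $g$ satisfying the assumptions of Theorem 2, and a set $B$ with $\operatorname{ind}(B)\ge1-a-2c$, such that $\Pr(\theta\in J_R)\to0$ along $B$.*

Part (i) shows that the order $\log\log n$ in Theorems 1 and 2(i) cannot be reduced. We do not determine the best $C$ there. Part (ii) shows that the constants in Theorem 2(ii) and (iii) are exact, and that no procedure of the same order improves on them.

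## 3 Proofs of the Upper Bounds

The proofs rest on an effective variance that increases with the run length. Its logarithmic growth rate bounds the distance from normality, and geometric ergodicity limits its total growth.

In Lemmas 1–4, $Z,Z_1,Z_2,\dots$ are any iid integrable variables with mean zero and $\Pr(Z\ne0)>0$. Write

$$W_R=\sum_{t\le R}Z_t,\qquad D_R^2=\sum_{t\le R}Z_t^2,\qquad \chi(u)=\frac{u^2}{1+|u|}.$$

The function $x\mapsto E\chi(Z/x)$ decreases continuously and strictly from $\infty$ to $0$. For real $r>0$, define $x_r$ by $rE\chi(Z/x_r)=1$. This is a smooth variant of the $K$-function of Klass [1980]. With $u=Z/x_r$, put

$$V_r=\frac{x_r^2}{r},\qquad \lambda_r=rE\frac{|u|^3}{(1+|u|)^2},\qquad\text{so that}\qquad 1-\lambda_r=rE\frac{u^2}{(1+|u|)^2}.$$

Then $0<\lambda_r<1$, and both $\lambda_r/r$ and $(1-\lambda_r)/r$ decrease in $r$. For the clipped value $u'=\max(-1,\min(u,1))$, we have

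$$\frac{u^2}{(1+|u|)^2}\le u'^2\le2\chi(u),\qquad |u-u'|\le\chi(u)\le\min(u^2,|u|). \tag{4}$$

**Lemma 1.** *For $0<k<l$,*
$$\log\frac{V_l}{V_k}=\int_k^l\frac{\lambda_r}{2-\lambda_r}\,\frac{dr}{r}. \tag{5}$$
*For integers $1\le k<l$, it follows that $\sum_{k<R\le l}\lambda_R/R\le2\log(V_l/V_k)$.*

*Proof.* We have $u\chi'(u)=2\chi(u)-|u|^3/(1+|u|)^2$, which lies between $0$ and $2|u|$. We may therefore differentiate $1/r=E\chi(Z/x_r)$ under the expectation. This gives $d\log r/d\log x_r=2-\lambda_r$, and hence (5). The last assertion follows because $\lambda_r/r$ decreases. □

**Lemma 2.** *For every integer $R\ge1$,*
$$x_R/C\le E|W_R|\le Cx_R, \tag{6}$$
$$d_W(W_R/x_R,\mathcal N)\le C\lambda_R,\qquad \sup_y|\Pr(W_R/D_R\le y)-F(y)|\le C\lambda_R. \tag{7}$$

*Proof.* Put $u_t=Z_t/x_R$. By (4),
$$E\Big|\sum u_t\Big|\le(RE u'^2)^{1/2}+2RE|u-u'|\le\sqrt2+2 .$$

For the lower bound in (6), the Marcinkiewicz–Zygmund inequality reduces the problem to bounding $E(\sum u_t^2)^{1/2}$ from below. By (4), one of the following two cases holds.

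- Suppose $RE[u^2;|u|\le1]\ge1/2$. Then $L=\sum u_t^2I(|u_t|\le1)$ has $1/2\le EL\le2$ and $EL^2\le6$. Hölder's inequality bounds $E\sqrt L$ from below.
- Suppose $RE[|u|;|u|>1]\ge1/2$. We have
$$\Big(\sum u_t^2\Big)^{1/2}\ge\sum_t\frac{|u_t|I(|u_t|>1)}{1+\sum_{j\ne t}I(|u_j|>1)}.$$
Since $R\Pr(|u|>1)\le2$, independence and Jensen's inequality show that the right side has mean at least $1/6$.

For (7), we may assume that $\lambda=\lambda_R$ is below a small absolute constant, since both distances are bounded. In this paragraph all implied constants are absolute. From $RE\min(|u|^3,|u|)\le4\lambda$ and $Eu=0$, each of
$$R\Pr(|u|>1),\quad RE|u-u'|,\quad R|Eu'|,\quad RE|u'|^3,\quad |REu'^2-1|$$
is at most $4\lambda$. Thus $v_t=u_t'-Eu'$ satisfies $REv^2=1+O(\lambda)$ and $RE|v|^3=O(\lambda)$.

For centered iid variables, the quantity $CRE|v|^3/(REv^2)^{3/2}$ bounds two distances. The first is the Wasserstein distance of $\sum v_t/(REv^2)^{1/2}$ from $\mathcal N$ [see Goldstein, 2010]. The second is the Kolmogorov distance of $U=\sum v_t/(\sum v_t^2)^{1/2}$ from $\mathcal N$ [Bentkus and Götze, 1996; Shao, 2005]. Since $E|\sum(u_t-v_t)|\le8\lambda$, the first bound in (7) follows.

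Next, $\operatorname{Var}(\sum u_t'^2)\le4\lambda$. So, outside an event of probability $O(\lambda)$, no $u_t$ is clipped and $\sum u_t^2\ge1/2$. There
$$\sum u_t=\sum v_t+O(\lambda),\qquad \Big(\sum u_t^2\Big)^{1/2}=\Big(\sum v_t^2\Big)^{1/2}+O(\lambda).$$
Hence $W_R/D_R=U(1+O(\lambda))+O(\lambda)$, and so $|F(W_R/D_R)-F(U)|=O(\lambda)$. This proves the second bound. □

The next two lemmas show that gross failure forces $V_r$ to grow at nearly its maximal rate.

**Lemma 3.** *If $\varepsilon>0$, $\lambda_r\le1-\varepsilon$ and $k=R/r\ge1$, then*
$$\Pr\big(|W_R|>10\sqrt{k/\varepsilon}\,D_R\big)\le4e^{-\varepsilon k/8}.$$

*Proof.* Put $u_t=Z_t/x_r$. By (4), $\varepsilon k\le REu'^2\le2k$ and $R|Eu'|\le k$. The Chernoff and Bernstein inequalities show that
$$\varepsilon k/2\le\sum u_t'^2\le6k,\qquad \Big|\sum(u_t'-Eu')\Big|\le4k,$$
except with probability at most $e^{-\varepsilon k/8}+e^{-2k}+2e^{-k}$. On this event at most $6k$ terms are clipped. By the Cauchy–Schwarz inequality,
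$$\Big|\sum u_t\Big|\le5k+\sqrt{6k}\Big(\sum u_t^2\Big)^{1/2}\le10\sqrt{k/\varepsilon}\Big(\sum u_t^2\Big)^{1/2}.\qquad\square$$

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $z>1$, and suppose $\Pr(|W_R|<zD_R)\to0$ along $B$. Then, for each fixed power of two $A$, we have $V_{AR}\ge AV_R/C_0$ for all large $R\in B$.*

*Proof.* It suffices to show that every subsequence of $B$ has a further subsequence along which $\liminf V_{AR}/V_R\ge A/C$.

Put $u_t=Z_t/x_R$. The measures $\min(y^2,1)\,R\Pr(u\in dy)$ have mass at most $2$. They are tight, because $R\Pr(|u|>K)\le2/K$ for $K\ge1$. Also $R|Eu'|\le1$. Pass to a subsequence along which these measures and $REu'$ converge. The convergence theorem for null arrays [Kallenberg, 2002, Chapter 15] gives
$$\Big(\sum u_t,\sum u_t^2\Big)\xrightarrow{d}(\xi,\eta).$$
Here $\xi$ is the value at time one of a Lévy process with Gaussian variance $\sigma^2$ and Lévy measure $\nu$, and $\eta$ is $\sigma^2$ plus the sum of its squared jumps. Moreover,
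$$1-\lambda_R\to\sigma^2+\int\frac{y^2}{(1+|y|)^2}\,\nu(dy).$$

By hypothesis and the portmanteau theorem, $\Pr(|\xi|<z\sqrt\eta)=0$. This forces $\sigma=0$, since $\eta\ge\sigma^2$ and, given the jumps, $\xi$ is normal with variance $\sigma^2$.

If $\nu=0$, then $1-\lambda_r\le A(1-\lambda_R)\to0$ uniformly for $R\le r\le AR$. So (5) gives $V_{AR}/V_R\to A$.

Otherwise choose $y\ne0$ in the support of $\nu$. By symmetry we may take $y>0$. The support of $(\xi,\eta)$ is closed under adding $(y,y^2)$, because inserting a jump near $y$ produces a law absolutely continuous with respect to the original one.

Suppose the support contained a point $(w,q)$ with $w\le0$. Choose $j\ge1$ with $0<w+jy\le y$. Then $(w+jy,q+jy^2)$ would be a support point in the open set $\{|\xi|<z\sqrt\eta\}$, which is impossible. Hence $\xi>0$ almost surely, and $p_R:=\Pr(W_R\le0)\to0$.

If $W_R'$ is an independent copy of $W_R$, then
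$$E|W_{2R}|=2E|W_R|-4E\min\big(W_R^-,(W_R')^+\big)\ge2(1-p_R)E|W_R|,$$
because $E(W_R')^+=E|W_R|/2$. Since $p_{2R}\le2p_R$, iteration gives $E|W_{AR}|\ge A(1-Ap_R)E|W_R|$. Now (6) gives $\liminf V_{AR}/V_R\ge A/C$. □

We now take the $Z_t$ to be the centered tour sums.

**Lemma 5.** *Under the assumptions of Theorem 2, $V_r=o((\log r)^{1-a})$.*

*Proof.* Write $N=N_1$ and $G=\sum_{i<N}(g(X_i)-\theta)^2$, so that $Z_1^2\le NG$. Choose $\beta>1$ with $E\beta^N<\infty$. Distinguishing whether $y^2>\beta^{N/2}$, we find a constant $K$ such that
$$N^ay^2\le Ky^2\log^a(e+|y|)+N^a\beta^{N/2}\qquad\text{for all }y .$$
Summing over the tour and using (3) gives $E[N^aG]<\infty$.

By (4), $x_r\le rE|Z_1|$. Hence, for any $\ell$,
$$V_r=E\frac{Z_1^2}{1+|Z_1|/x_r}\le E[NG;N\le\ell]+rE|Z_1|\,\big(EG\cdot E[N;N>\ell]\big)^{1/2}.$$
The first term is $o(\ell^{1-a})$ by dominated convergence. The second tends to zero when $\ell$ is a large multiple of $\log r$. □

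*Proof of Theorem 2.* Put $\rho_R=(\sum N_t^2)^{1/2}/\tau_R\le1$. Since $\hat\theta_R-\theta=W_R/\tau_R$ and $\tau_R\ge R$,
$$T_R=W_R/\hat D_R,\qquad |\hat D_R-D_R|\le\rho_R|W_R|,\qquad E\rho_R^2\le EN_1^2/R. \tag{8}$$

(i) The function $y\mapsto F(1/y)$ is Lipschitz on each half-line. So (8) gives $|F(T_R)-F(W_R/D_R)|\le C\rho_R$. Also $\Pr(\rho_R>R^{-1/3})=O(R^{-1/3})$. By (7),
$$\Delta_R\le C\lambda_R+O(R^{-1/3}).$$
Lemmas 1 and 5 complete the proof.

(ii) Fix $1<z'<z$. By (8), $\Pr(|W_R|<z'D_R)\to0$ along $B$. Let $A>C_0$ be a power of two, and discard the finitely many elements of $B$ at which the conclusion of Lemma 4 fails.

Let $R_1=\min B$, and let $R_{i+1}$ be the least element of $B$ that is at least $AR_i$. The intervals $[R_i,AR_i)$ are disjoint and cover $B$. Across each, the increasing function $\log V_r$ gains at least $\log(A/C_0)$. Each contributes at most $1+\log A$ to $|B|_n$. Therefore
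$$|B|_n\le\frac{1+\log A}{\log(A/C_0)}\,\log\frac{V_{An}}{V_1}.$$
Apply Lemma 5, and then let $A\to\infty$.

(iii) By (8),
$$\Pr(\theta\notin I_R(z_R))\le\Pr(2|W_R|>z_RD_R)+z_R^2EN_1^2/R. \tag{9}$$
Suppose first that $c\ge(1-a)/2$. Then $E|W_R|=o(z_R\sqrt R)$ by (6) and Lemma 5. Also $D_R^2/R\to EZ_1^2\in(0,\infty]$ almost surely. So the right side of (9) tends to zero.

Now let $0<\varepsilon<c<(1-a)/2$, and let $\mathcal G$ be the open set $\{r:\lambda_r>1-\varepsilon\}$. By (5) and Lemma 5,
$$\int_{\mathcal G\cap[1,n]}\frac{dr}{r}\le\frac{1+\varepsilon}{1-\varepsilon}(1-a)\log\log n+O(1). \tag{10}$$
Put $\phi(R)=R(\log R)^{-\varepsilon}$. Call $[R(\log R)^{-2c+\varepsilon},\phi(R)]$ the *window* of $R$, and let $B_\varepsilon$ be the set of large integers whose window lies in $\mathcal G$.

If a large $R$ is not in $B_\varepsilon$, then Lemma 3 applies with some $k$ between $(\log R)^\varepsilon$ and $(\log R)^{2c-\varepsilon}$. For such $k$ we have $10\sqrt{k/\varepsilon}\le z_R/2$, so (9) is $o((\log R)^{-2})$. It remains to bound the index of $B_\varepsilon$, which we may assume to be infinite.

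For $R\in B_\varepsilon$, the intervals $(\phi(R-1),\phi(R)]$ are disjoint subsets of $\mathcal G$ of logarithmic length $(1+o(1))/R$. We show that they leave a long piece of $\mathcal G$ uncovered.

Let $R^*$ be the largest element of $B_\varepsilon\cap[1,n]$. Let $r_0$ be the left endpoint of the component of $\mathcal G$ containing its window. By (10), $r_0\ge\sqrt{R^*}$ for large $n$. If the interval attached to $R\in B_\varepsilon$ meets this component, then the whole window of $R$ lies in the component, and so
$$\phi(R-1)\ge\phi(R)/2\ge r_1:=r_0(\log r_0)^{2c-2\varepsilon}/2 .$$
This applies in particular to $R^*$. Thus $(r_0,r_1)$ lies in $\mathcal G\cap[1,R^*]$ and meets none of the intervals. Its logarithmic length is $(2c-2\varepsilon)\log\log R^*+O(1)$. Subtracting this from (10), taken at $R^*$, gives
$$\operatorname{ind}(B_\varepsilon)\le\frac{1+\varepsilon}{1-\varepsilon}(1-a)-2c+2\varepsilon .$$
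Let $\varepsilon\to0$. □

*Proof of Theorem 1.* Normalize so that $EY_0^2=1$, extend the sequence to all integers, and let $\mathcal F_t=\sigma(Y_i:i\le t)$. Let $\alpha(\ell)$ be the strong mixing coefficient at lag $\ell$. If $U$ is a function of $(Y_i)_{i\ge\ell}$, then Chebyshev's inequality gives
$$\int E\big|\Pr(U>y\mid\mathcal F_0)-\Pr(U>y)\big|\,dy\le4\int_0^\infty\min\{\alpha(\ell),\Pr(|U|\ge y)\}\,dy\le8\sqrt{\alpha(\ell)}\,\|U\|_2. \tag{11}$$
The left side is the mean Wasserstein distance between the conditional and unconditional laws of $U$.

We first bound $b_n$ from below, using Gordin's $L^1$ martingale decomposition [see Esseen and Janson, 1985]. By (11), $G_t=\sum_{k\ge1}E(Y_{t+k}\mid\mathcal F_t)$ converges in $L^1$. The variables $\zeta_t=Y_t+G_t-G_{t-1}$ are stationary ergodic martingale differences.

If $\zeta_0=0$ almost surely, then $(b_n)$ is bounded. Otherwise $n^{-1}\sum_{t<n}\zeta_t^2\to E\zeta_0^2\in(0,\infty]$. Burkholder's [1973] inequality
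$$y\Pr\Big(\sum_{t<n}\zeta_t^2>y^2\Big)\le3E\Big|\sum_{t<n}\zeta_t\Big|$$
then gives $\liminf b_n/\sqrt n>0$. Assume from now on that this is the case.

Take $\ell=\lceil K\log n\rceil$, with $K$ so large that $8n\sqrt{\alpha(\ell)}\le1$. By (11), a sum over blocks in $[0,n)$ separated by gaps of at least $\ell$ is within Wasserstein distance one of the corresponding sum of independent blocks. Apply this to the even-numbered and the odd-numbered blocks of length $\ell$. We obtain
$$b_n^2=O(n\log n). \tag{12}$$

Choose a large integer $m_1$, and let $m_{j+1}=\lceil\exp(m_j^{1/6})\rceil$. Suppose $m_j^2\le n\le m_{j+1}^2$, and write $m=m_j$ and $k=\lfloor n/m\rfloor$. Define $W_k,x_k,V_k,\lambda_k$ from iid copies of $H_m$.

Split $H_n$ into $k$ blocks of length $m$ and a remainder. Remove the last $\ell$ terms of each block, both in $H_n$ and in $W_k$. The comparison with independent blocks applies to the removed parts and to the retained parts. Using (12) for the remainder, we get
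$$d_W(H_n,W_k)\le2\ell\sqrt k+2+O\big(\sqrt{m\log m}\big)=O\big(b_n(\log n)^{-2}\big).$$
The last step uses $m\le\sqrt n$ and $\log n\le3m^{1/6}$.

By (6), $b_n/x_k$ lies between two positive absolute constants for large $n$. Rescaling a variable $U$ to have absolute mean $E|\mathcal N|$ moves it by at most $d_W(U,\mathcal N)$ in $L^1$. Hence (7) gives
$$d_W(H_n/b_n,\mathcal N)\le C\lambda_k+O((\log n)^{-2}).$$
The error term is summable against $1/n$. For $n_1=m_j^2\le n_2\le m_{j+1}^2$, Lemma 1 and the comparison of $b_n$ with $x_k$ give
$$\sum_{n=n_1}^{n_2}\frac{\lambda_{\lfloor n/m\rfloor}}{n}\le2\log\frac{b_{n_2}^2/n_2}{b_{n_1}^2/n_1}+C .$$
The logarithms telescope over $j$, and only $o(\log\log M)$ of the $m_j$ lie below $M$. Now (1) follows from (12). □

## 4 Rare Tours and the Lower Bounds

### 4.1 Background

Long, rare excursions are the mechanism of Häggström's [2005] counterexample. That unseen values can defeat every procedure is the idea of Bahadur and Savage [1956]. We tune the excursions so that each one spoils as many run lengths as Theorem 2 permits.

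Take integers $1=L_0<L_1<L_2<\cdots$ and numbers $U_j\in[1,2]$. Put $q_0=1$ and $h_0=0$, and for $j\ge1$ put

$$q_j=2^{-L_j},\qquad v_j=\frac{L_j^{1-a}}{j^2},\qquad h_j=\frac{U_j}{L_j}\sqrt{\frac{v_j}{q_j}}.$$

The states are the pairs $(j,i)$ with $1\le i\le L_j$, and $g(j,i)=h_j$. A tour chooses its type $j$ with probability proportional to $q_j$, and then visits $(j,1),\dots,(j,L_j)$ in order.

The terminal states form an atom, so (2) holds with $s$ equal to its indicator. The chain is irreducible and aperiodic, and $E\beta^{N_1}<\infty$ for $1<\beta<2$. It is therefore geometrically ergodic [Meyn and Tweedie, 1993, Theorem 15.0.1].

Its invariant law is $\pi(j,i)=q_j/\mu$, where $\mu=\sum q_jL_j\in[1,5/2]$. Since $\log(e+h_j)\le CL_j$, the expectation in (3) is at most $C\sum j^{-2}$. Finally,

$$\theta=\frac1\mu\sum_{j\ge1}U_j\sqrt{q_jv_j}, \tag{13}$$

and a tour of type $0$ has $Z_1=-\theta\ne0$. Thus the assumptions of Theorem 2 hold.

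Let $\Phi_j$ be the finite chain that uses only the types $0,\dots,j-1$, with the same weights. Let $\theta_j$ be its stationary mean of $g$. The $\theta_j$ are bounded and $h_i\to\infty$, so for large $j$,

$$\theta-\theta_j=\frac1\mu\sum_{i\ge j}q_iL_i(h_i-\theta_j)\ge\frac15\sqrt{q_jv_j}. \tag{14}$$

A tour of $\Phi$ has type at least $j$ with probability at most $2q_j$. Hence, for $R\le1/(jq_j)$, the two chains can be coupled so that

$$\Pr(\text{the first $R$ tours of $\Phi$ and $\Phi_j$ differ})\le2/j. \tag{15}$$

### 4.2 An Example

*Proof of Theorem 3(i).* Take $L_j=2^{j^2}$ and $U_j=1$. Let $B$ be the union, over large $j$, of the disjoint sets

$$B_j=\Big\{R:\ \frac{jv_{j-1}}{q_jv_j}\le R\le\frac1{jq_j}\Big\}.$$

We have $\sum_{R\in B_j}1/R=2(1-a)j\log2+O(\log j)$. Also, $\log\log n\sim J^2\log2$ when $1/q_J\le n<1/q_{J+1}$. Summing over $j$ gives $|B|_n\sim(1-a)\log\log n$.

Under $\Phi_j$, the tour sums centered at $\theta_j$ have variance $O(1+\sum_{i<j}v_i)=O(v_{j-1})$. By (8), and because $\rho_R\le1$, both $\hat\theta_R-\theta_j$ and $\hat D_R/\tau_R$ have $L^2$ norm $O(\sqrt{v_{j-1}/R})$, uniformly in $j$ and $R$. For $R\in B_j$, however, (14) gives

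$$\theta-\theta_j\ge\frac{\sqrt j}{5}\sqrt{\frac{v_{j-1}}R}. \tag{16}$$

Together with (15), this shows that $T_R\to-\infty$ in probability along $B$.

Now start the chain from $\pi$, and let $n\in B_j$. The initial incomplete tour contributes $O_P(1)$ to $\sum_{i<n}(g(X_i)-\theta_j)$. The remaining terms lie within the next $n$ tours, to which (15) applies. Since $g$ is constant on each tour, their sum is bounded in absolute value by the largest absolute partial sum of these $n$ centered tour sums. By Doob's inequality this is $O_P(\sqrt{nv_{j-1}})$. Applying (16) with $R=n$ gives $\sqrt n(\bar g_n-\theta)\to-\infty$ in probability. □

### 4.3 Arbitrary Procedures

*Proof of Theorem 3(ii).* Let the $U_j$ be independent and uniform on $[1,2]$, and put $c_j=c+1/j$. We choose deterministic $L_j$ recursively.

The law of the output of $\Phi_j$ depends only on $L_i$ and $U_i$ for $i<j$. The procedure has order $c$, so dominated convergence provides an $R_j$ such that, for all $R\ge R_j$,

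$$\Pr\nolimits_{\Phi_j}\big(\operatorname{length}(J_R)>R^{-1/2}(\log R)^{c_j}\big)\le1/j, \tag{17}$$

where the probability is averaged over $U_1,\dots,U_{j-1}$. Choose $L_j>\max(L_{j-1},e^j)$ so large that the lower endpoint of

$$B_j=\Big\{R:\ \frac{j^4L_j^{2c_j-1+a}}{q_j}\le R\le\frac1{jq_j}\Big\}$$

exceeds both $R_j$ and $1/q_{j-1}$. Then

$$\sum_{R\in B_j}\frac1R\sim(1-a-2c)\log L_j\sim(1-a-2c)\log\log(1/q_j). \tag{18}$$

For $R\in B_j$ we have $\log R\le L_j$, and hence
$$R^{-1/2}(\log R)^{c_j}\le\sqrt{q_jv_j}/j.$$
Condition on all $U_i$ with $i\ne j$ and on the interval computed from $\Phi_j$. These are jointly independent of $U_j$. By (13), $\theta$ is then uniform on an interval of length $\sqrt{q_jv_j}/\mu$. So an interval of length at most $\sqrt{q_jv_j}/j$ contains $\theta$ with conditional probability at most $\mu/j\le3/j$. Combining this with (15) and (17) gives
$$E\,p_R(U)\le6/j\qquad(R\in B_j),$$
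where $p_R(U)$ is the coverage under $\Phi$ for fixed $U=(U_i)$.

Let $w_j(U)$ be the average of $p_R(U)$ over $B_j$, with weights proportional to $1/R$. By Fatou's lemma, $\liminf w_j(U)=0$ almost surely. Fix such a $U$, and a subsequence along which $w_j(U)\to0$.

Let $B$ be the union, along this subsequence, of the sets $\{R\in B_j:p_R(U)\le\sqrt{w_j(U)}\}$. Coverage tends to zero along $B$. By Markov's inequality, each of these sets carries a fraction at least $1-\sqrt{w_j(U)}$ of the sum in (18). Hence $\operatorname{ind}(B)\ge1-a-2c$. □

## References

R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, 27:1115–1122, 1956.

W. Bednorz, K. Łatuszyński, and R. Latała. A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. *Electronic Communications in Probability*, 13:85–98, 2008.

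V. Bentkus and F. Götze. The Berry–Esseen bound for Student's statistic. *The Annals of Probability*, 24:491–503, 1996.

I. Berkes. On the almost sure central limit theorem and domains of attraction. *Probability Theory and Related Fields*, 102:1–17, 1995.

I. Berkes and H. Dehling. On the almost sure central limit theorem for random variables with infinite variance. *Journal of Theoretical Probability*, 7:667–680, 1994.

R. C. Bradley. Information regularity and the central limit question. *Rocky Mountain Journal of Mathematics*, 13:77–97, 1983.

D. L. Burkholder. Distribution function inequalities for martingales. *The Annals of Probability*, 1:19–42, 1973.

K. S. Chan and C. J. Geyer. Comment on "Markov chains for exploring posterior distributions". *The Annals of Statistics*, 22:1747–1758, 1994.

X. Chen. Limit theorems for functionals of ergodic Markov chains with general state space. *Memoirs of the American Mathematical Society*, 139(664), 1999.

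H. Dehling, M. Denker, and W. Philipp. Central limit theorems for mixing sequences of random variables under minimal conditions. *The Annals of Probability*, 14:1359–1370, 1986.

P. Doukhan, P. Massart, and E. Rio. The functional central limit theorem for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 30:63–82, 1994.

C.-G. Esseen and S. Janson. On moment conditions for normed sums of independent variables and martingale differences. *Stochastic Processes and their Applications*, 19:173–182, 1985.

N. Friedman, M. Katz, and L. H. Koopmans. Convergence rates for the central limit theorem. *Proceedings of the National Academy of Sciences*, 56:1062–1065, 1966.

E. Giné, F. Götze, and D. M. Mason. When is the Student $t$-statistic asymptotically standard normal? *The Annals of Probability*, 25:1514–1531, 1997.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *The Annals of Probability*, 38:1672–1689, 2010.

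O. Häggström. On the central limit theorem for geometrically ergodic Markov chains. *Probability Theory and Related Fields*, 132:74–82, 2005.

N. Herrndorf. Stationary strongly mixing sequences not satisfying the central limit theorem. *The Annals of Probability*, 11:809–813, 1983.

J. P. Hobert, G. L. Jones, B. Presnell, and J. S. Rosenthal. On the applicability of regenerative simulation in Markov chain Monte Carlo. *Biometrika*, 89:731–743, 2002.

G. L. Jones. On the Markov chain central limit theorem. *Probability Surveys*, 1:299–320, 2004.

O. Kallenberg. *Foundations of Modern Probability*. Springer, New York, second edition, 2002.

M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *The Annals of Probability*, 8:350–367, 1980.

F. Merlevède and M. Peligrad. The functional central limit theorem under the strong mixing condition. *The Annals of Probability*, 28:1336–1352, 2000.

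S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer-Verlag, London, 1993.

P. Mykland, L. Tierney, and B. Yu. Regeneration in Markov chain samplers. *Journal of the American Statistical Association*, 90:233–241, 1995.

Q.-M. Shao. An explicit Berry–Esseen bound for Student's $t$-statistic via Stein's method. In *Stein's Method and Applications*, pages 143–155. Singapore University Press, 2005.
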